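# When Can Experts Be Compared?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Najjar and Weinstein (2008) showed that an expert who reports the true probabilities can be told from an uninformed rival after a bounded number of disagreements. Their experts forecast each outcome having seen all earlier ones. We allow any collection of conditional forecasts about finitely many finite-valued variables, and we place no restriction on the true distribution. Say that one forecast precedes another if the second is conditioned on the information and the outcome of the first. The *width* is the largest number of mutually unordered forecasts made along one path.

If the width is bounded, a test that uses no counterfactuals has an error exponentially small in the number $K$ of disagreements, whatever the horizon. If it is unbounded, every test has a worst-case error of order at least $1/K$. When the forecasts are scheduled in advance, bounded width is necessary for any horizon-free guarantee, even with binary outcomes, and for large outcome sets we find the exact error exponent. For infinite schedules with finite information sets, we characterize when the truthful expert can be identified almost surely unless the two experts' forecasts merge. This gives a converse to the Blackwell–Dubins theorem.

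## 1 Introduction

Probabilistic knowledge is hard to verify. Foster and Vohra (1998) showed that a forecaster who knows nothing can be calibrated. Sandroni (2003) showed that he can pass any finite-horizon test that passes the truth.

Comparison offers a way out. Al-Najjar and Weinstein (2008) proved that if one of two experts reports the true probabilities, then with high probability either a likelihood-ratio test selects him or the two forecasts are close in all but $K$ periods. The number $K$ depends on neither the truth nor the horizon. Feinberg and Stewart (2008) reached a related conclusion using cross-calibration, and Kavaler and Smorodinsky (2019a, 2019b) characterized likelihood-ratio comparisons axiomatically.

These papers assume nothing about the true distribution, but they assume a great deal about how forecasts are collected. Outcomes arrive one at a time, and each is forecast in the light of all its predecessors. Many comparisons are not of this kind. Macroeconomic forecasters predict several variables at several horizons. Risk models condition on rolling windows. Statistical models are compared by cross-validation. Rival theories are confronted with data in different laboratories, each of which knows only some of the others' results and uses them to choose its next experiment.

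This paper determines which arrangements allow a comparison with exponentially small error. A *question* asks for the distribution of one variable given the values of some others. A *design* is any set of questions. One question *precedes* another if the second is given both the information and the outcome of the first. The *width* of a design is the largest number of mutually unordered questions that are asked along one path. The classical design has width one.

Our main result is a dichotomy. Theorem 1 gives, for every design of width at most $w$, a test without counterfactuals for which the following event has probability exponentially small in $K$: the experts disagree substantially more than $K$ times, and the truthful one is not selected. The rate depends only on $w$ and on the size of a substantial disagreement. Theorem 2 shows that if the width exceeds $K$, then for every test this probability is of order at least $1/K$ under some true distribution. No intermediate rate occurs.

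The positive half requires a new argument. Along each path the questions can be divided into $w$ chains. But which questions are asked may depend on the outcomes, so the division may depend on the very outcomes being forecast, and the chains need not carry martingales. We prove a law of large numbers that needs no division in advance (Theorem 9).

When the questions are scheduled in advance, we can say more.

- The worth of $K$ disagreements is measured by the number $k$ of unordered sets of questions needed to hold $K$ questions. For large outcome sets, the best error has the same exponent as that of a test based on $k$ tosses of a coin (Theorem 4).
- If the width is unbounded, no number of disagreements brings the worst-case error close to zero, even with binary outcomes. So the horizon-free conclusion of Al-Najjar and Weinstein holds exactly for families of schedules of bounded width (Corollary 6).
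- Under leave-one-out cross-validation, an ignorant expert can counterfeit the record of a truthful expert who knows the slight biases of independent coins. He is selected almost half the time by every test without counterfactuals (Theorem 7).
- Consider an infinite schedule with finite information sets. Almost sure comparison is possible exactly when, apart from finitely many questions, the schedule can be divided among finitely many observers who forget nothing and eventually see what they forecast. The same condition characterizes the schedules on which absolute continuity implies merging (Theorem 8).

The closest earlier results concern delays. Henzi and Ziegel (2022) and Choe and Ramdas (2024) compare forecasts made a fixed number of steps ahead by splitting them into interleaved subsequences. Garrabrant, Soares, and Taylor (2016) allow unbounded delays, for forecasters who remember everything. Frongillo, Lladser, Thilagar, and Waggoner (2023) compare unconditional forecasts of correlated events, and restrict the true distribution in order to do so. Our lower bounds for schedules use secret sharing, an idea that Ibinson, Linden, and Winter (2007) used to describe the possible relative entropies of marginals. We know of no earlier positive result for general designs, and of no earlier characterization.

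## 2 Model

Let $I$ be a finite set of variables, each taking values in a finite set $A$ with $|A|\ge 2$. A *state* is an element $a\in A^I$. Nature draws it from a distribution $P$, about which the tester knows nothing.

A *question* is a triple $q=(N_q,b_q,t_q)$. It consists of an *information set* $N_q\subset I$, values $b_q\in A^{N_q}$, and a *target* $t_q\in I\setminus N_q$. The question is *asked* at the states in
$$C_q=\{a: a_{N_q}=b_q\}.$$
A *design* $\mathcal Q$ is a nonempty set of questions, and $\mathcal Q(a)$ is the set of those asked at $a$. Whether a forecast is requested may thus depend on the information on which it is conditioned. In the *sequential design*, $I=\{1,\dots,n\}$ and each $t$ is forecast given every history of $1,\dots,t-1$.

Let $N_q^+=N_q\cup\{t_q\}$. We say that $q$ *precedes* $r$, and write $q\prec r$, if $N_q^+\subset N_r$ and $b_r$ extends $b_q$. This is a strict partial order. If $q\prec r$, then $C_r\subset C_q$ and $a_{t_q}$ is constant on $C_r$. In particular, every predecessor of an asked question is asked.

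A *chain* is a totally ordered set of questions. An *antichain* is a set in which no question precedes another. The *width* of $\mathcal Q$ is the largest size of an antichain contained in some $\mathcal Q(a)$. We use Dilworth's (1950) theorem: a partially ordered set, finite or infinite, whose antichains have at most $w$ elements can be partitioned into at most $w$ chains.

A *forecasting strategy* is a map $f:\mathcal Q\to\Delta(A)$. It is *truthful for $P$* if $f(q)$ is the distribution of $a_{t_q}$ given $C_q$ whenever $P(C_q)>0$. A *comparative test* is a measurable function $T(a,f_0,f_1)\in[0,1]$, the probability that Expert 1 is selected, satisfying
$$T(a,f_0,f_1)=1-T(a,f_1,f_0).$$
It is *without counterfactuals* if it depends on the strategies only through their values on $\mathcal Q(a)$.

Fix $\epsilon\in(0,1)$. A question $q$ is a *disagreement* if $\|f_0(q)-f_1(q)\|\ge\epsilon$. Let $\nu(a)$ be the number of disagreements asked at $a$. For an integer $K\ge0$ define
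$$\operatorname{err}(T,K)=\sup\, E_P\big[T(a,f_0,f_1)\,\mathbf 1\{\nu(a)>K\}\big],\qquad e(K)=\inf_T\operatorname{err}(T,K).$$
The supremum is over all $P$, all $f_0$ truthful for $P$, and all $f_1$. The infimum is over all tests, including those that use counterfactuals. Theorem 1 of Al-Najjar and Weinstein (2008) shows that for sequential designs $e(K)\to0$, uniformly in $n$.

Note the following:

- The rival's forecasts need not be the conditionals of any distribution, and he may know $P$.
- Upper bounds on the error extend by integration to a rival who randomizes independently of the state.
- In the sequential design, experts who react to each other's past forecasts are covered. Once pure strategies are fixed, those forecasts are functions of past outcomes.

**Notational Conventions.** The norm $\|\cdot\|$ is total variation, that is, half the $\ell^1$ norm. We write $\kappa=\sqrt{1-\epsilon^2}$. Two elements of $A$ are labeled $0$ and $1$. Set inclusion is not strict.

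## 3 A Comparative Test for Designs of Bounded Width

The test follows a longest chain of disagreements, cuts it into legs, and lets each leg vote. Its parameter is the length $\ell$ of a leg.

Given $f_0$ and $f_1$, let $\mathcal D$ be the set of disagreements. For $q\in\mathcal D$ and $x\in A$ put
$$s_q(x)=\operatorname{sign}\big(f_1(q)(x)-f_0(q)(x)\big),\qquad m_i(q)=\sum_{x}f_i(q)(x)\,s_q(x),$$
$$y_q(x)=s_q(x)-\frac{m_0(q)+m_1(q)}2 .$$
Positive values of $y_q$ favor Expert 1. The *height* $h(q)$ is the largest size of a chain of disagreements all of which precede $q$. A *leg* is a pair $(r,v)$ consisting of the first and last members of a chain of $\ell+1$ disagreements with consecutive heights. Its *score* is
$$Y(r,v)=\sum_{q\in\mathcal D:\ r\preceq q\prec v}y_q\big(b_v(t_q)\big).$$
The score counts every disagreement between $r$ and $v$, and not only those on the chain. It is determined by the information given in $v$.

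At a state $a$, take a longest chain $q_0\prec\dots\prec q_H$ of asked disagreements, breaking ties by a fixed ordering of chains. Maximality implies $h(q_i)=i$. Add the signs of the scores of the $\lfloor H/\ell\rfloor$ legs $(q_0,q_\ell),(q_\ell,q_{2\ell}),\dots$. The test $T_\ell$ selects Expert 1 if the sum is positive and Expert 0 if it is negative. If the sum is zero, or there are no legs, it returns $1/2$. This test is symmetric and without counterfactuals.

**Theorem 1** *For every $w$ and $\epsilon$ there is an integer $\ell$ such that, for all finite $A$ and $I$, every design of width at most $w$, and every $K$,*
$$\operatorname{err}(T_\ell,K)\le 2^{-\lfloor K/(w\ell)\rfloor}.$$

One cannot prove this by partitioning the design into a bounded number of designs of width one. Take a triangle-free graph of large chromatic number (Mycielski, 1955). Give each vertex a question with a target of its own. For each nonadjacent pair of vertices, introduce a variable on which their two questions condition with opposite values. Two questions are then asked at a common state exactly when their vertices are adjacent, and none precedes another. The width is two, yet a partition into designs of width one is a proper coloring of the graph.

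The proof relies instead on Theorem 9 in the Appendix, which shows that a long leg seldom votes for the wrong expert. Bounded width then limits the number of ways in which legs can be strung together.

**Proof:** Let $\eta$ be the function in Theorem 9, and let $\delta=1/(64w^4)$. Choose $\ell\ge4$ such that $2w^2\eta(w\ell)/\epsilon\le\delta$. Let $f_0$ be truthful for $P$. For $q\in\mathcal D$ define
$$X_q(a)=\tfrac12\big(s_q(a_{t_q})-m_0(q)\big)\mathbf 1_{C_q}(a).$$
Then $|X_q|\le1$ and $E_PX_q=0$. Since $m_1(q)-m_0(q)=2\|f_1(q)-f_0(q)\|\ge2\epsilon$, we have $y_q(a_{t_q})\le2X_q(a)-\epsilon$ on $C_q$.

Call a leg $(r,v)$ *bad* if $Y(r,v)\ge0$. Its score has at least $\ell$ terms, so for a bad leg
$$\sum_{q\in\mathcal D:\ r\preceq q\prec v}X_q\ \ge\ \epsilon\ell/2\qquad\text{on }C_v. \tag{1}$$

Disagreements of equal height form an antichain, so at most $w$ of them are asked at any state. Fix $r$ with $P(C_r)>0$, and let
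$$\mathcal D_r=\{q\in\mathcal D: r\preceq q,\ h(q)<h(r)+\ell\}.$$
This design has width at most $w$ and asks at most $w\ell$ questions at any state. Its variables $X_q$ have mean zero under $P(\cdot\mid C_r)$, because $C_q\subset C_r$. At each $a\in C_v$, the sum in (1) runs over a subset of $\mathcal D_r(a)$ that contains all predecessors in $\mathcal D_r$ of its members. Theorem 9 and Markov's inequality give
$$P\Big(\bigcup_{v:\,(r,v)\text{ bad}}C_v\ \Big|\ C_r\Big)\le\frac{w\cdot w\ell\cdot\eta(w\ell)}{\epsilon\ell/2}\le\delta .$$
All legs starting at $r$ end at the same height, so a state belongs to at most $w$ of the corresponding sets $C_v$. Therefore
$$\sum_{v:\,(r,v)\text{ a leg}}P(C_v)\le wP(C_r),\qquad\sum_{v:\,(r,v)\text{ bad}}P(C_v)\le w\delta P(C_r).\tag{2}$$
These inequalities also hold when $P(C_r)=0$. Likewise $\sum_{h(v)=0}P(C_v)\le w$.

For $j\ge1$, let $E_j$ be the event that there are asked disagreements $v_0,\dots,v_j$ such that $h(v_0)=0$, each $(v_{i-1},v_i)$ is a leg, and at least $j/2$ of these legs are bad. There are at most $2^j$ choices for the positions of the bad legs. For each choice, sum $P(C_{v_j})$ over all such sequences, applying (2) to $v_j$, then to $v_{j-1}$, and so on. This gives
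$$P(E_j)\le2^j\,w^{j+1}\delta^{j/2}=w(4w)^{-j}\le4^{-j}.$$

Let $j_0=\lfloor K/(w\ell)\rfloor$. We may assume $j_0\ge1$. If $\nu(a)>K$, then $w(H+1)>K$, so the test uses $j\ge j_0$ legs. If it does not select Expert 0 for sure, at least half of these legs are bad. The error is thus at most $\sum_{j\ge j_0}4^{-j}\le2^{-j_0}$. ■

## 4 The Scope of Comparative Testing

Our lower bounds rest on the usual two-point argument. Let $f$ and $g$ be truthful for $P$ and $Q$. The error of a test is at least $\sum_{\nu(a)>K}P(a)T(a,f,g)$. Exchanging the roles of the experts, it is also at least $\sum_{\nu(a)>K}Q(a)(1-T(a,f,g))$. Averaging these gives
$$e(K)\ \ge\ \frac12\sum_{a:\ \nu(a)>K}\min\{P(a),Q(a)\}.\tag{3}$$
The bound would hold even if the tester were told $P$ and $Q$.

### 4.1 Wide Designs

**Theorem 2** *If the width of a design exceeds $K$, then $e(K)\ge\dfrac{1-\epsilon}{2(K+1)}$.*

**Proof:** Let $q_1,\dots,q_m$, with $m=K+1$, be an antichain asked at a state $a^*$. Write $N_i$ and $t_i$ for the information set and target of $q_i$. Choose a state $a^i$ that agrees with $a^*$ on $N_i$ and differs from it at every other variable.

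We have $a^j\in C_{q_i}$ exactly when $N_i\subset N_j$. In that case $t_i\notin N_j$, since otherwise $q_i\prec q_j$. Hence
$$a^i\in C_{q_i},\qquad\text{and every }a^j\in C_{q_i}\text{ differs from }a^*\text{ at }t_i.\tag{4}$$

Let $P$ put unit mass on $a^*$. Let $Q$ give weight $1-\epsilon$ to $a^*$ and weight $\epsilon$ to each $a^i$, normalized to total one. At $q_i$, the distribution $P$ predicts $a^*_{t_i}$ for sure. By (4), $Q$ gives the other values probability at least $\epsilon$. So $\nu(a^*)>K$. Since $Q(a^*)=(1-\epsilon)/(1-\epsilon+\epsilon m)\ge(1-\epsilon)/m$, the claim follows from (3). ■

For a family of designs, such as one design for each horizon, let $\bar e(K)$ be the supremum of $e(K)$ over the family. Theorems 1 and 2 give the dichotomy.

**Corollary 3** *For any family of designs and any $\epsilon$, the following are equivalent:*

(a) *the widths are bounded;*

(b) *$\bar e(K)$ tends to zero exponentially fast;*

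(c) *$\liminf_{K\to\infty}K\,\bar e(K)=0$.*

*When they hold, an exponential rate is achieved by tests without counterfactuals.*

The order $1/K$ in Theorem 2 cannot be improved. Let $A=\{0,1\}$, and ask about each variable only when all the others are zero. For $K\ge1$, only the state $\mathbf 0$ can have $\nu>K$. Let $\Lambda_i$ be the sum of the probabilities that Expert $i$ gives to the value 1 in the questions asked there, and select the expert with the smaller sum. Truthfulness implies $\Lambda_0\le1/P(\mathbf 0)$. An error requires $\epsilon K\le\Lambda_0+\Lambda_1\le2\Lambda_0$, so it has probability at most $2/(\epsilon K)$.

In this example the questions asked depend on the outcomes. We now turn to designs in which they do not.

### 4.2 What is a Disagreement Worth?

A *schedule* is a set of pairs $q=(N_q,t_q)$ with $t_q\notin N_q$. We identify it with the design containing $(N_q,b,t_q)$ for every pair $q$ and every $b$. At each state the asked questions form a copy of the schedule, ordered by $q\prec r$ if $N_q^+\subset N_r$.

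Forecasting $h$ steps ahead gives width at most $h$. Forecasting $m$ variables separately in each period, given the whole past, gives width $m$. With rolling windows of a fixed length, or with leave-one-out cross-validation, all information sets have the same size, so the whole schedule is an antichain.

Let $d_k$ be the largest size of a union of $k$ antichains of the schedule, with $d_0=0$. Greene and Kleitman (1976) proved that in every finite partially ordered set
$$d_k=\min\sum_\Gamma\min\{k,|\Gamma|\},\tag{5}$$
where the minimum is over partitions into chains $\Gamma$.

**Theorem 4** *Consider a schedule, and let $d_k\le K<d_{k+1}$.*

(a) *For every $A$, some test without counterfactuals has $\operatorname{err}(T,K)\le\kappa^k$.*

(b) *If $|A|\ge2^{d_{k+1}}$, then $e(K)\ge\dfrac{1-\epsilon}{2(k+2)}\,\kappa^{k+1}$.*

For large outcome sets, then, $\log e(K)=k\log\kappa+O_\epsilon(\log(k+2))$, uniformly over schedules. This is the exponent for deciding from $k$ tosses whether a coin has bias $(1+\epsilon)/2$ or $(1-\epsilon)/2$.

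The averaging over chains in part (a) is familiar from Janson (2004) and Henzi and Ziegel (2022). Part (b) uses the secret-sharing method of Ito, Saito, and Nishizeki (1989) and Benaloh and Leichter (1990). Identity (5) is what makes the two bounds meet.

**Proof:** (a) Take a partition attaining (5). Call a chain *long* if it has more than $k$ members, and let $c$ be the number of long chains. The other chains contain $d_k-ck$ pairs. Since $d_k<d_{k+1}$, we have $c\ge1$. For each expert, multiply the probabilities he gave to the realized targets on the long chains. The test selects the expert with the larger product, and returns $1/2$ in a tie.

Let $f_0$ be truthful. Define $\rho_q=\big(f_1(q)(a_{t_q})/f_0(q)(a_{t_q})\big)^{1/2}$, divided by $\kappa$ if $q$ is a disagreement at $a$. The denominator is almost surely positive. The standard inequality
$$\sum_x\sqrt{\alpha(x)\beta(x)}\le\sqrt{1-\|\alpha-\beta\|^2},\qquad\alpha,\beta\in\Delta(A),\tag{6}$$
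gives $E[\rho_q\mid a_{N_q}]\le1$. By successive conditioning, $M_\Gamma=\prod_{q\in\Gamma}\rho_q$ has expectation at most one for every chain $\Gamma$.

Suppose that $\nu>K$ and that Expert 1's product is at least Expert 0's. More than $ck$ disagreements lie on long chains, so the product of the $c$ corresponding numbers $M_\Gamma$ is at least $\kappa^{-ck}$. Their arithmetic mean is then at least $\kappa^{-k}$. By Markov's inequality this has probability at most $\kappa^k$.

(b) Let $j=k+1$. Take $j$ disjoint antichains with $d_j$ members in all, and attach a bit $z_u$ to the $u$th. For each $q$ in the $u$th antichain, independently draw bits $(\xi_{q,i})_{i\in N_q^+}$, uniformly subject to their sum being $z_u$ modulo 2. Put $\xi_{q,i}=0$ for $i\notin N_q^+$. Let variable $i$ take the value $(\xi_{q,i})_q\in\{0,1\}^{d_j}$, regarded as an element of $A$. Let $P_\pm$ be the distribution of the state when the $z_u$ are independent and equal 1 with probability $(1\pm\epsilon)/2$.

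Let $q$ belong to the $u$th antichain. For every $r$ in that antichain, including $q$ itself, $N_q$ omits some element of $N_r^+$. Hence $a_{N_q}$ is independent of $z_u$. On the other hand, $a_{N_q}$ and $a_{t_q}$ together determine $z_u$. The truthful forecasts for $P_+$ and $P_-$ at $q$ are therefore at least $\epsilon$ apart. So $\nu\ge d_j>K$ on the common support of $P_+$ and $P_-$.

The sum in (3) is at least the corresponding sum of minima for the two distributions of $z$. At least $2^j/(j+1)$ vectors $z$ have exactly $\lfloor j/2\rfloor$ ones. Under both distributions each of them has probability at least $(1-\epsilon)\kappa^j2^{-j}$. The bound follows. ■

The argument for (a), applied to a partition into at most $w$ chains, shows that the likelihood-ratio test on all questions has error at most $\kappa^{K/w}$ on any schedule of width $w$.

### 4.3 Two Outcomes are Enough

Part (b) of Theorem 4 needs many outcomes. The next result does not.

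**Theorem 5** *For every $A$, a schedule of width at least $6^{3K}$ has $e(K)\ge(1-\epsilon)/2$.*

For small $\epsilon$, this is nearly the error of selecting an expert at random.

Say that a set of pairs *shares a bit* if there are distributions $R_0,R_1$ on $\{0,1\}^I$ such that, for each $q$ in the set:

- $R_0$ and $R_1$ have the same marginal on $N_q$; and
- for some $S_q$ with $t_q\in S_q\subset N_q^+$, we have $\sum_{i\in S_q}a_i\equiv z\pmod 2$ with $R_z$-probability one, for $z=0,1$.

**Proof:** By Lemma 10 in the Appendix, more than $K$ pairs share a bit. Let
$$P_\pm=\frac{1\pm\epsilon}2R_1+\frac{1\mp\epsilon}2R_0.\tag{7}$$
For each of these pairs, $a_{N_q}$ is independent of $z$. Given $a_{N_q}$, the target equals $z$ plus a constant, modulo 2. So the two truthful forecasts are $\epsilon$ apart on the common support. Since $\sum_a\min\{P_+(a),P_-(a)\}\ge1-\epsilon$, the claim follows from (3). ■

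**Corollary 6** *For a family of schedules, and any fixed $A$ and $\epsilon$, $\bar e(K)\to0$ if and only if the widths are bounded.*

### 4.4 Counterfeiting Knowledge

Theorems 2, 4 and 5 concern the worst case over true distributions. Comparison can also fail in the Bayesian game of Al-Najjar and Weinstein, in which Nature draws $P$ and reveals it to only one expert.

Let $A=\{0,1\}$, $I=\{1,\dots,n\}$ and $0<\gamma<1/2$. Nature draws independent fair bits $\theta_t$. Given these, the outcomes are independent, and $a_t=\theta_t$ with probability $1/2+\gamma$. Expert 0 knows $\theta$ and is truthful. Expert 1 does not know $\theta$. In the sequential design, Theorem 2 of Al-Najjar and Weinstein implies that Expert 1's chance of being selected by the likelihood-ratio test vanishes as $n$ grows, however small $\gamma$ is.

**Theorem 7** *In this environment, consider the leave-one-out schedule, which consists of the pairs $(I\setminus\{t\},t)$. For every $n$, Expert 1 has a mixed strategy with which every test without counterfactuals selects him with probability at least $1/2-\gamma$.*

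The strategy concentrates its mistakes on an unlikely event. This device comes from the voting puzzle of Aspnes, Beigel, Furst, and Rudich (1994). Here it is tuned to reproduce the whole distribution of an informed expert's record.

**Proof:** Expert 1 draws independent uniform points $U_0,\dots,U_n$ of the circle $\mathbb R/\mathbb Z$, and independent fair coins, one for each $t$. Let $\Sigma(a)=U_0+\sum_ta_tU_t$, and fix an arc of length $2\gamma$. When asked about $t$, he computes $\Sigma$ for both values of $a_t$. If exactly one result lies in the arc, he guesses the value whose result lies outside it. Otherwise he follows the $t$th coin. He gives his guess probability $1/2+\gamma$.

Fix $a$. The point $\Sigma(a)$ and the $n$ alternatives $\Sigma(a)+(1-2a_t)U_t$ are independent and uniform. With probability $1-2\gamma$, the point $\Sigma(a)$ lies outside the arc. Conditional on this event his guesses are independent, and each is correct with probability $2\gamma+(1-2\gamma)/2=1/2+\gamma$.

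This is also the distribution of $\theta$ given $a$. So, given $a$ and this event, the two experts' realized forecasts are independent and identically distributed. By symmetry of the test, each expert is then selected with probability $1/2$. ■

## 5 Infinite Horizon

Let $I$ now be countable, and consider a schedule all of whose information sets are finite. Two strategies *merge* at $a$ if, for every $\epsilon>0$, only finitely many asked questions are disagreements. A test is *decisive* if, whenever $f_0$ is truthful for $P$ and whatever $f_1$ is, with $P$-probability one either $T=0$ or the strategies merge. Theorem 4 of Al-Najjar and Weinstein provides a decisive test for the sequential schedule.

A *stream* is an infinite sequence of distinct pairs $(N_n,t_n)$ such that $N_1\subset N_2\subset\cdots$ and every $t_n$ belongs to $\bigcup_mN_m$. It describes an observer who forgets nothing and eventually sees every outcome he forecasts. His delays may be unbounded, so a stream need not have finite width.

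**Theorem 8** *For a countable schedule with finite information sets, and any finite $A$ with $|A|\ge2$, the following are equivalent:*

(a) *there is a decisive test without counterfactuals;*

(b) *there is a decisive test;*

(c) *whenever $P$ is absolutely continuous with respect to $Q$, truthful strategies for $P$ and $Q$ merge with $P$-probability one;*

(d) *apart from finitely many pairs, the schedule is a union of finitely many streams.*

**Proof:** Clearly (a) implies (b).

*(b) implies (c).* Let $f$ and $g$ be truthful for $P$ and $Q$. On the event that they do not merge, $T(a,f,g)=0$ almost surely under $P$. On the same event $T(a,f,g)=1$ almost surely under $Q$, and hence under $P$. So the event is $P$-null.

*(c) implies (d).* First, the schedule has no infinite antichain. Otherwise, by Lemma 10, infinitely many pairs share a bit. The distributions (7) are then mutually absolutely continuous, and their forecasts almost surely disagree infinitely often. Pairs with a common target form an antichain, as do pairs with a common information set. So each target and each information set occurs in finitely many pairs.

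Second, there is a bound on the size of a family of information sets none of which contains another. Suppose not. We construct disjoint finite sets $G_1,G_2,\dots\subset I$. Let $F=G_1\cup\dots\cup G_{k-1}$. Only finitely many pairs have a target in $F$, and $F$ has finitely many subsets. So we can find $2^k$ pairs $(N_i,t_i)$ such that $t_i\notin F$, the sets $N_i\cap F$ are all equal, and no $N_i$ contains another. Put $G_k=\bigcup_i(N_i\cup\{t_i\})\setminus F$.

Let $x^i\in\{0,1\}^{G_k}$ be the indicator of $G_k\setminus N_i$. Then $x^j$ vanishes on $N_i\cap G_k$ exactly when $j=i$. Let $P_k$ be uniform on the points $x^i$. Let $Q_k$ be uniform on these points together with the zero vector. Let $P$ and $Q$ be the products of these distributions over $k$, with all remaining variables equal to zero.

Since $Q_k\ge(1+2^{-k})^{-1}P_k$, we have $Q\ge\pi P$ with $\pi=\prod_k(1+2^{-k})^{-1}>0$. Under $P$, the $k$th block equals some $x^i$. At the question $(N_i,t_i)$, the distribution $P$ then gives the value 1 probability one, while $Q$ gives it probability $1/2$. This happens for every $k$, contradicting (c).

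By Dilworth's theorem, the information sets can be partitioned into finitely many families, each totally ordered by inclusion. Group the pairs accordingly, and discard the finite groups. List each infinite group in order of the size of its information sets. Within a group, the pairs whose targets belong to none of its information sets form an antichain, so there are finitely many. Discarding them leaves the union of the information sets unchanged, and what remains is a stream.

*(d) implies (a).* Fix a stream and a threshold $\epsilon=1/l$, with $l\ge2$ an integer. Let $\tau_1$ be the index of the first disagreement in the stream. Let $\tau_{j+1}$ be the first index $n>\tau_j$ of a disagreement with $t_{\tau_j}\in N_n$. An index that does not exist is set to $\infty$, as are all later ones. If the stream contains infinitely many disagreements, all $\tau_j$ are finite.

Let $W_j^i$ be the product of the probabilities that Expert $i$ gave to the realized targets at $\tau_1,\dots,\tau_j$. The event $\{\tau_j=n\}$ is determined by $a_{N_n}$, and on this event so are $W^0_{j-1}$ and $W^1_{j-1}$. If Expert 0 is truthful, (6) and induction give
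$$E\Big[\big(W^1_j/W^0_j\big)^{1/2}\,\mathbf 1\{\tau_j<\infty\}\Big]\le\kappa^j .$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely either some $\tau_j$ is infinite or $W_j^0>W_j^1$ for all large $j$.

Enumerate the countably many combinations of a stream and a threshold. The test takes the first combination for which all $\tau_j$ are finite, and selects the expert whose product is the larger for all large $j$. If there is no such combination or no such expert, it returns $1/2$. When the strategies do not merge, such a combination exists, and so Expert 0 is almost surely selected. ■

That (d) implies (c) also follows from Blackwell and Dubins (1962). Comparing forecasters along a sparse sequence of resolved disagreements is due to Garrabrant, Soares, and Taylor (2016), who treat one observer with unbounded delays. The new part of Theorem 8 is the necessity of (d). Kalai and Lehrer (1994) proved a converse of a different kind: they fix a filtration and ask which pairs of distributions merge. Theorem 8 asks which schedules make every absolutely continuous pair merge.

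## 6 Discussion

### 6.1 Width and Refutation

Width has a meaning that involves no probabilities. Think of a deterministic theory as a set $U$ of states that it declares possible. Say that an asked question $q$ *refutes* $U$ at $a$ if $U\cap C_q$ is nonempty but none of its elements agrees with $a$ at $t_q$. The theory allowed the premise of the question and excluded its outcome.

The width of a design is the largest number of times that one theory can be refuted at one state. If $q$ refutes $U$ at $a$ and $q\prec r\in\mathcal Q(a)$, then $U\cap C_r$ is empty, so the refuting questions form an antichain. Conversely, (4) shows that all members of an asked antichain refute the theory $\{a^1,\dots,a^m\}$.

Corollary 3 therefore says that probabilistic theories can be compared with exponentially small error exactly when deterministic theories can be refuted only a bounded number of times. In the sequential design a theory is refuted at most once, because every later question takes the refuting fact as given. In a wide design one surprise can be counted many times.

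### 6.2 Irreducible Lotteries and Merging

Al-Najjar and Weinstein explain their result by observing that an informed expert prevents Nature's lottery over distributions from being reduced to its average. Theorem 7 shows that this is not sufficient. Nature's lottery and the informed expert are the same as in the sequential design, yet the uninformed expert nearly draws.

The same condition governs the uniform merging bound of Fudenberg and Levine (1992), on which their proof rests. If $Q\ge\pi P$, then (3) gives $P(\nu>K)\le2e(K)/\pi$ for truthful forecasts. By Theorem 1, a grain of truth limits the number of mistaken forecasts in every design of bounded width. For schedules of unbounded width there is no such limit: the distributions (7) satisfy $P_-\ge\frac{1-\epsilon}{1+\epsilon}P_+$ and disagree more than $K$ times with probability one.

### 6.3 What is Not Settled

The proof of Theorem 1 gives $\log\ell=O(w^{12}/\epsilon^2)$. For schedules, a number of disagreements of order $w/\epsilon^2$ suffices to halve the error bound. We do not know whether a polynomial in $w$ and $1/\epsilon$ suffices for all designs. For designs of unbounded width that are not schedules, we have not determined when $\bar e(K)$ tends to zero slowly and when it does not tend to zero at all. Theorem 8 covers only schedules. Throughout, the informed expert is assumed to report truthfully.

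## 7 Concluding Remarks: *Counting vs. Ordering Evidence*

A comparative test is attractive because it needs no model of the world. We have shown that this depends on how the forecasts are collected. If only boundedly many of them along any path are mutually unordered, disagreements accumulate into evidence at an exponential rate, however adaptively the questions are chosen. If a schedule allows arbitrarily many, any number of disagreements may amount to a single toss of a coin. Comparisons based on rolling windows or cross-validation may still be sound, but their guarantees must come from assumptions about the true distribution or about the forecasters.

## A Appendix

### A.1 A Law of Large Numbers for Designs of Bounded Width

A set $B\subset\mathcal Q(a)$ is a *lower set* if it contains every predecessor in $\mathcal Q$ of each of its members. For $m\ge4$ let
$$J=\big\lfloor\tfrac12\log_2m\big\rfloor,\qquad\eta(m)=m^{-1/2}+\sqrt{10/J}.$$
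Then $\eta(m)\to0$ as $m\to\infty$.

**Theorem 9** *Let $\mathcal Q$ have width at most $w$ and ask at most $m$ questions at any state, where $m\ge4$. Let $X_q=\mathbf 1_{C_q}\,g_q(a_{t_q})$, with $|g_q|\le1$ and $E_PX_q=0$ for every $q$. Then*
$$E_P\Big[\max_{B}\Big|\sum_{q\in B}X_q(a)\Big|\Big]\le w\,m\,\eta(m),$$
*where the maximum is over the lower sets $B\subset\mathcal Q(a)$.*

The proof groups together questions that have nearly the same predecessors, using a random grouping that does not depend on the state. Ordered pairs of questions are uncorrelated. Unordered pairs may spoil the grouping at any given scale, but we show that they cannot spoil it at every scale.

**Proof:** Let $D_q=\{u\in\mathcal Q:u\preceq q\}$ and $d(q,r)=|D_q\setminus D_r|+|D_r\setminus D_q|$. Write $q\parallel r$ if $q$ and $r$ are distinct and neither precedes the other. For each $a$, fix a partition of $\mathcal Q(a)$ into at most $w$ chains. These partitions are used only for counting at a fixed state.

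*Step 1: few unordered pairs are close.* We claim that at every state
$$\sum_{q,r\in\mathcal Q(a):\ q\parallel r}\frac1{d(q,r)}\le2wm.\tag{8}$$
Fix $q$ and one of the chains. Consider the members $r$ of this chain with $r\parallel q$ and
$$|D_r\setminus D_q|\le|D_q\setminus D_r|.\tag{9}$$
Suppose there are $s\ge1$ of them, and let $r^*$ be the last. All of them belong to $D_{r^*}\setminus D_q$. So for each of them
$$s\le|D_{r^*}\setminus D_q|\le|D_q\setminus D_{r^*}|\le|D_q\setminus D_r|\le d(q,r).$$
Together they contribute at most 1 to the sum. Summing over $q$ and over chains, the pairs $(q,r)$ satisfying (9) contribute at most $wm$. At least one of $(q,r)$ and $(r,q)$ satisfies (9), which proves (8).

*Step 2: random groups.* Mark each question independently with probability $p$, independently of the state. The *signature* of $q$ is the set of marked elements of $D_q$. Two questions have the same signature with probability $(1-p)^{d(q,r)}$. For a set $\sigma$, let $S_\sigma$ be the sum of $X_q$ over the questions with signature $\sigma$. Taking expectations over both the state and the marks,
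$$V(p):=E\sum_\sigma S_\sigma^2=\sum_{q,r}(1-p)^{d(q,r)}E_P[X_qX_r].$$
If $q\prec r$, then $X_q$ is constant on $C_r$, so $E_P[X_qX_r]=0$. Therefore
$$V(p)\le m+E_P\sum_{q,r\in\mathcal Q(a):\ q\parallel r}(1-p)^{d(q,r)}.$$

*Step 3: a good scale.* For $d\ge1$,
$$\sum_{j\ge1}2^{-j}(1-2^{-j})^d\le2\sum_{j\ge1}\int_{2^{-j-1}}^{2^{-j}}(1-x)^d\,dx\le\frac2d .$$
With (8), this gives $\sum_{j=1}^J2^{-j}V(2^{-j})\le m+4wm\le5wm$. Fix $p\in\{2^{-1},\dots,2^{-J}\}$ such that $pV(p)\le5wm/J$. Note that $1/p\le\sqrt m$.

Let $Z$ be the number of distinct signatures of asked questions. Along a chain the signatures are nested, and they consist of marked asked questions. Hence $EZ\le w(1+pm)\le2wpm$. At most $Z$ of the sums $S_\sigma$ are nonzero, so two applications of the Cauchy–Schwarz inequality give
$$E\sum_\sigma|S_\sigma|\le\sqrt{EZ\cdot V(p)}\le wm\sqrt{10/J}.\tag{10}$$

*Step 4: a lower set is nearly a union of groups.* Fix $a$ and a lower set $B\subset\mathcal Q(a)$. Let $B^*$ be the set of asked questions whose signature is contained in $B$. Then $B\subset B^*$, and
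$$\sum_{q\in B^*}X_q(a)=\sum_{\sigma\subset B}S_\sigma(a).$$
An asked question $q$ belongs to $B^*$ with probability $(1-p)^{|D_q\setminus B|}$. In any chain, the $j$th member outside $B$ has $|D_q\setminus B|\ge j$. So the expected size of $B^*\setminus B$ is at most $w\sum_{j\ge1}(1-p)^j\le w/p$. Averaging over the marks,
$$\Big|\sum_{q\in B}X_q(a)\Big|\le E_{\text{marks}}\sum_\sigma|S_\sigma(a)|+w\sqrt m .$$
The right side does not depend on $B$. Maximize over $B$, integrate over $a$, and apply (10). ■

### A.2 Sharing a Bit with Binary Outcomes

**Lemma 10** *In a schedule with finite information sets, a finite antichain with at least $6^{3K}$ members contains more than $K$ pairs that share a bit. An infinite antichain contains infinitely many pairs that share a bit.*

**Proof:** Call a set $S$ *admissible for $q$* if $t_q\in S\subset N_q^+$. We first show that a sequence of pairs $(N_i,t_i)$ shares a bit in each of three cases. Sums of outcomes are taken modulo 2.

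*Case 1: all targets are equal.* Set the target equal to $z$ and all other variables to zero.

*Case 2: the sequence is finite, and $t_i\in N_j$ whenever $i\ne j$.* Draw the targets uniformly subject to their sum being $z$, and set all other variables to zero.

*Case 3: there are admissible sets $S_i$ such that, whenever $i<j$, we have $t_j\notin N_i^+$ and $|S_i\setminus N_j|$ is odd.* Let the variables other than the $t_i$ be independent fair bits. Define recursively
$$a_{t_i}=z+\sum_{x\in S_i\setminus\{t_i\}}a_x .$$
This is well defined, because the targets are distinct and $N_i$ contains only targets of smaller index. The sum over $S_i$ is $z$.

To compare the marginals on $N_j$, flip $z$ together with all the fair bits outside $N_j$. This preserves the distribution of the fair bits. We claim that for $i<j$, the value $a_{t_i}$ flips exactly when $t_i\notin N_j$. By induction, the number of flipped terms in its definition is $1+|(S_i\setminus\{t_i\})\setminus N_j|$. Since $|S_i\setminus N_j|$ is odd, this number is odd exactly when $t_i\notin N_j$. Thus no variable in $N_j$ changes, and the marginals agree.

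To find such sequences, we use one observation. Let $q$ and $r$ belong to an antichain, so that $N_q^+\setminus N_r$ is nonempty. If $S$ is drawn uniformly from the sets admissible for $q$, then $|S\setminus N_r|$ is odd with probability at least $1/2$. The probability is $1/2$ if $N_q\setminus N_r$ is nonempty, and 1 otherwise.

Now take a finite antichain of size $R\ge1$. Relative to a member $q$, every other member $r$ falls into one of four classes:

1. $t_r=t_q$;
2. $t_r\in N_q$ and $t_q\in N_r$;
3. $t_r\notin N_q^+$;
4. $t_r\in N_q$ and $t_q\notin N_r$.

If $r$ is in class 4 for $q$, then $q$ is in class 3 for $r$. So for some $q$, class 4 is no larger than class 3. Select this $q$. By the observation, there is an admissible $S_q$ such that $|S_q\setminus N_r|$ is odd for at least half of class 3. Call these members class $3'$. The sizes of the classes satisfy $R-1\le n_1+n_2+4n_{3'}$. So one of the classes $1$, $2$, $3'$ has at least $(R-1)/6$ members. Label $q$ with that class, and repeat the procedure within that class until it is empty.

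If the procedure selects $n$ pairs, then $R\le1+6+\dots+6^{n-1}<6^n$. Hence $R\ge6^{3K}$ implies $n>3K$, and more than $K$ of the selected pairs have the same label. In the order of their selection, they fall under Case 1, 2 or 3.

Finally, take an infinite antichain. If some target occurs infinitely often, Case 1 applies. Otherwise select any $q$. All but finitely many members $r$ have $t_r\notin N_q^+$. For each of these, $|S\setminus N_r|$ is odd for at least one of the finitely many admissible sets $S$. So one set $S_q$ serves infinitely many $r$. Keeping those and repeating produces an infinite sequence under Case 3. ■
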